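# ON TIME-CONSTRAINED ROUTE PROBLEMS WITHOUT TIME EXPANSION

Claude

*Autonomous unpublished manuscript*

**Summary:** Routes that meet a deadline $T$ in a network with time-dependent integer travel times are usually described by flows in a time-expanded network, whose size is proportional to $T$. It is shown that the expansion can be avoided if parking is unrestricted and an error $\varepsilon$ is accepted. Suppose that there are $m$ arcs, whose earliest-arrival functions are given by Boolean circuits of size $S$. Then the convex hull of the feasible routes with at most $H$ arcs is approximated within $\ell_1$-distance $\varepsilon$ by an explicit semidefinite program of size polynomial in $m,H,S,1/\varepsilon$, and by a linear program of quasi-polynomial size. Neither program depends on the arc costs. In particular, every 0-1 knapsack polytope has a semidefinite relaxation scheme of fully polynomial size. Both bounds fail if parking is forbidden.

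## Introduction

A shortest-route problem without side conditions is a linear program with one variable for each arc. Its constraints do not depend on the costs, so they can be inserted into any larger model in which a route has to be chosen. For routes with restrictions on time, no comparably small description is available. The main attempts are recalled first.

The time-expanded network of Ford/Fulkerson [8] gives an exact linear program, but it contains a copy of every arc for every instant up to the deadline $T$. Klafszky [16], Halpern/Priess [11] and Gaul [10] work with labels on the original network instead. In [10] a dual problem is solved for general time-dependent travel times and parking restrictions, and the simplification caused by unrestricted parking is pointed out. These procedures find an earliest arrival. They do not describe the set of all routes that arrive in time.

An exact linear description must in general be large. A chain with two parallel arcs for each of $n$ items, constant travel times and one deadline already represents a 0-1 knapsack problem. Knapsack polytopes can require $2^{\Omega(\sqrt n)}$ inequalities even when auxiliary variables are admitted (see [23], and also [2]).

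For one given cost vector, rounding the costs and applying dynamic programming yields a fully polynomial approximation scheme (see for example Hassin [12]). The states of that dynamic program depend on the costs. Rounding the times avoids this dependence, but it changes the set of feasible routes and can change the optimum by an arbitrary factor.

The question is therefore whether a single small program can serve all cost vectors with error $\varepsilon$. Van Vyve/Wolsey [25] raised it for linear programs and the knapsack problem.

- For the maximization version, Bienstock [4] obtained linear programs, and Karlin/Mathieu/Nguyen [15] semidefinite programs, of size $n^{\mathrm{poly}(1/\varepsilon)}$.
- For the minimization version, Bazzi/Fiorini/Huang/Svensson [3] obtained the ratio $2+\varepsilon$ with size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$. A related general procedure is given in [7].

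No formulation of size polynomial, or even quasi-polynomial, in both $n$ and $1/\varepsilon$ seems to have been known. A fast algorithm does not by itself provide one, since the matching polytope has no linear relaxation scheme of fully polynomial size [5].

The present paper constructs such formulations for time-dependent networks with unrestricted parking and efficiently computable earliest-arrival functions. For the knapsack problem, in either version, the relative error is $\varepsilon$. The size is $(n/\varepsilon)^{O(1)}$ for the semidefinite program and $(n/\varepsilon)^{O(\log n/\log\log n)}$ for the linear one.

The construction stores short fingerprints of the binary arrival times, and several of its ingredients are borrowed. Numbers are compared through fingerprints of their prefixes, as in communication complexity [22]. The fingerprints are formed by the polynomial folding known from [21], and their error is reduced by walks on an expander [1]. The programs are relaxations of constant level in the manner of Sherali/Adams [24] and Lasserre [19]. Kalai/Raz/Rothblum [14] used encodings of intermediate results to keep errors from multiplying under merely local consistency, and Lemma 5 below rests on the same idea.

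## Formulation of the Problem

Let $G(N,A,l)$ be a directed network with $m$ arcs, parallel arcs being admitted, and let $p,q\in N$. Entering the arc $a$ at time $t\in\{0,\dots,T\}$ causes the nonnegative integer travel time $l_a(t)$. A value greater than $T$ means that the arc is closed. A route is a sequence of consecutive arcs from $p$ to $q$. It is *feasible* if, starting at time $0$ and parking in the nodes at will, one can traverse it by time $T$.

Logarithms are to base 2. Put $B=\lceil\log(T+2)\rceil$ and write $\infty$ for the number $2^B$. The *earliest-arrival function* of $a$ is

$$f_a(t)=\min\{t'+l_a(t')\mid t\le t'\le T\},\qquad t\in\{0,\dots,2^B\},$$

where the value is replaced by $\infty$ if the set is empty or its minimum exceeds $T$. Each $f_a$ is nondecreasing. The route $a_1,\dots,a_k$ is feasible exactly if $f_{a_k}(\cdots f_{a_1}(0)\cdots)\le T$. (If all functions $t+l_a(t)$ are nondecreasing, parking is never needed, and restrictions on it do not affect what follows.)

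It is assumed that each $f_a$ is given, on arguments of $B$ bits, by a Boolean circuit of size at most $S$, where $S\ge16$. Gates have at most two arguments, and the inputs count towards the size.

For constant travel times one can take $S=O(B)$. If $l_a$ is piecewise linear with rational coefficients and rounded up, with or without periods of closure, then $S$ is polynomial in the binary length of the data. Indeed, $t'+l_a(t')$ is monotone on each piece, so only $t'=t$ and the ends of the pieces have to be compared.

For a route $R$ let $x^R\in\mathbb R^A$ count how often each arc is used. Fix an integer $H\ge1$ and put

$$P=\operatorname{conv}\{x^R\mid R\text{ is feasible and has at most }H\text{ arcs}\}.$$

It is assumed that $P\ne\emptyset$. For minimizing nonnegative costs, $H=\#N-1$ is no restriction, because a cycle can be replaced by parking.

A *formulation* of a set $K\subset\mathbb R^A$ is a system of linear constraints, or of linear and semidefinite constraints, whose solution set has $K$ as a linear image. Its *size* is the number of variables and constraints plus the orders of the semidefinite matrices. The problem is to find a small formulation of a set $K$ with

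$$P\subset K\subset\mathbb R_+^A,\qquad \min_{y\in P}\|x-y\|_1\le\varepsilon\quad\text{for all }x\in K. \tag{1}$$

**Theorem 1:** Let parking be unrestricted, let the $f_a$ be given by circuits of size at most $S$, and let $0<\varepsilon\le1$. Put $\Lambda=mHS/\varepsilon$.

(a) Some $K$ satisfying (1) has a semidefinite formulation of size $\Lambda^{O(1)}$.

(b) Some $K$ satisfying (1) has a linear formulation of size $\Lambda^{O(\log S/\log\log S)}$.

The constants are absolute, and each formulation can be written down in time polynomial in its size bound.

**Corollary 1:** If $K$ satisfies (1), then for all $c\ge0$

$$\min_K cx\ \ge\ (1-\varepsilon)\min_P cx .$$

If moreover every arc lies on a feasible route with at most $H$ arcs, then $\max_K cx\le(1+\varepsilon)\max_P cx$ for all $c\ge0$.

**Corollary 2:** For constant travel times and $H\le m$, the sizes in Theorem 1 can be made $(m/\varepsilon)^{O(1)}$ and $(m/\varepsilon)^{O(\log m/\log\log m)}$, whatever the value of $T$. The same bounds, with $n$ in place of $m$, hold for the 0-1 knapsack problem with $n$ items and one packing or one covering constraint. The relative error is then at most $\varepsilon$ for all nonnegative objectives simultaneously.

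The assumption on parking cannot be dropped. This follows from known lower bounds for constraint satisfaction.

**Theorem 2:** There are acyclic networks with arbitrarily large $m$ and $\log T=O(m)$ that have the following properties. The travel times are constant, except that one arc is open at a single instant. Parking is forbidden everywhere. If $P$ is formed from the routes that are feasible under these rules, with $H=m$, then (1) with $\varepsilon=1/20$ requires linear formulations of size $2^{m^{\Omega(1)}}$ and semidefinite formulations of size $m^{\Omega(\log m/\log\log m)}$.

## The Solution Procedure

A flow in the time-expanded network specifies the probability of being at a given node at a given time. The program below specifies only probabilities for fingerprints of the time. These will suffice to compare the time with an arbitrary threshold. The thresholds needed in the proof are dual labels, which depend on the costs, but the program does not have to know them.

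The construction lists *symbols*, each ranging over a finite alphabet, and *rules*, each relating at most three symbols. A word of $i\le B$ bits is identified with the *dyadic interval* of all $B$-bit numbers whose most significant bits form that word. Let $A'$ consist of $A$ and an additional loop at $q$ with travel time zero. The loop serves to fill up routes to exactly $H$ arcs.

**Construction:**

**Step 1 (the route):** Introduce symbols $n_0,\dots,n_H\in N$ and $a_1,\dots,a_H\in A'$. The rules are that $n_0=p$, that $n_H=q$, and that $a_j$ leads from $n_{j-1}$ to $n_j$. For $j=0,\dots,H$ introduce $B$ binary symbols, which form a word $t_j$.

**Step 2 (the tests):** For all $1\le j\le H$, $a\in A'$ and $0\le i,i'\le B$, take a circuit of size $O(S)$ of the following kind. It reads the first $i$ bits of $t_{j-1}$ and the first $i'$ bits of $t_j$ as intervals $I$ and $I'$. Its last gate has the value 1 exactly if

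$$f_a(\min I)\le\max I'. \tag{2}$$

Every gate becomes a binary symbol, with the rule that it is computed correctly from its arguments. A further rule says that the last gate has the value 1 if $a_j=a$.

The *record* of a test is the word consisting of its input bits, followed by its gates in the order of evaluation. The words $t_j$ are also called records. Choose $L=O(S)$ such that $L\ge S+1$ and no record is longer than $L$. Put

$$\eta=\frac{\varepsilon}{16H^2(m+1)L^3},\qquad d=\lceil\sqrt{\log L}\,\rceil,\qquad h=\Big\lceil\frac{\log L}{\log d}\Big\rceil .$$

**Step 3 (short fingerprints):** Let $\tau=5$ in case (a) and $\tau=5+\lceil\log\log L\rceil$ in case (b). Let $Q$ be the least power of 4 with $Q\ge2^\tau dh$. Let $F$ be the field with $Q$ elements, and fix a surjective $\mathbb F_2$-linear map $\pi:F\to\mathbb F_2^\tau$. A *seed* is a vector $s=(\sigma_1,\dots,\sigma_{h+1})\in F^{h+1}$.

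The following is done separately for every prefix $w$ of every record, including the empty prefix and the whole record.

3.1: Fill up $w$ with zeros to length $d^h$. This is the row of depth 0.

3.2: For $k=1,\dots,h$ and every $(\sigma_1,\dots,\sigma_k)$, form a row of depth $k$ as follows. Cut the row belonging to $(\sigma_1,\dots,\sigma_{k-1})$ into consecutive blocks $(y_0,\dots,y_{d-1})$, and replace each block by $\sum_\nu y_\nu\sigma_k^\nu$.

3.3: The row belonging to $(\sigma_1,\dots,\sigma_h)$ has a single entry $y$. Put $z_s(w)=\pi(\sigma_{h+1}y)$.

All entries, all blocks (with alphabet $F^d$) and all $z_s(w)$ become symbols. The rules fix the added zeros and equate each entry with the corresponding component of the block containing it. They also require each entry of positive depth to arise from its block as in 3.2, and $z_s(w)$ to arise from $y$ as in 3.3.

**Step 4 (long fingerprints):** Let $J$ be the stochastic matrix on the seeds whose entries are all equal.

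In case (b) put $W=J$ and $r=\lceil\log(1/\eta)/(\tau-1)\rceil$.

In case (a) put $r=\lceil\log(1/\eta)\rceil$. The number of seeds is a square. On any square number of vertices there is an explicit 8-regular multigraph whose eigenvalues, apart from the largest, have absolute value at most $5\sqrt2$ ([13], Theorem 8.2). Let $W$ be the twelfth power of its transition matrix. Then $W$ is symmetric, has at most $8^{12}$ nonzero entries in each row, and satisfies $\|W-J\|\le1/4$ in the spectral norm.

A *walk* starts at a uniformly chosen seed and continues according to $W$. For every prefix $w$ and every possible walk $\omega=(s_1,\dots,s_k)$ with $0\le k\le r$, introduce the symbol

$$Z_\omega(w)=(z_{s_1}(w),\dots,z_{s_k}(w)).$$

For $k\ge1$ its rule is $Z_\omega(w)=(Z_{(s_1,\dots,s_{k-1})}(w),z_{s_k}(w))$.

The true fingerprints are $\mathbb F_2$-linear functions of the filled-up word. Accordingly, for every record $w_1w_2\cdots$ and every walk $\omega$ of $r$ seeds, add the rules

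$$Z_\omega(\text{empty prefix})=0,\qquad Z_\omega(w_1\cdots w_i)=Z_\omega(w_1\cdots w_{i-1})+w_i\,\zeta_{\omega,i}. \tag{3}$$

Here the constant $\zeta_{\omega,i}$ is the fingerprint of the word with a single 1, in position $i$.

**Step 5 (the program):** For every set of at most six symbols, the variables of the program describe a probability distribution on the assignments to that set. The linear constraints require that these distributions have consistent marginals and that every assignment violating a rule has probability zero. Thus $\Pr[C]$ is well defined for every event $C$ depending on at most six symbols.

In case (a) it is required in addition that, for every assignment $C$ to at most two symbols, the matrix

$$\big(\Pr[C,\ u=\alpha,\ u'=\alpha']\big)_{(u,\alpha),(u',\alpha')} \tag{4}$$

be positive semidefinite. Its rows and columns are indexed by the pairs consisting of a symbol and one of its values.

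In both cases $K$ is the set of all vectors $x$ with $x_a=\sum_{j=1}^H\Pr[a_j=a]$, $a\in A$, that arise from solutions of the program.

**Lemma 1:** One has $P\subset K\subset\mathbb R^A_+$, and the sizes are as stated in Theorem 1.

**Proof:** Fill up a feasible route with loops. Put $t_0=0$ and $t_j=f_{a_j}(t_{j-1})$, and give all other symbols their true values. If $t_{j-1}\in I$ and $t_j\in I'$, monotonicity gives $f_{a_j}(\min I)\le t_j\le\max I'$. So all rules hold, and the distributions concentrated on this assignment solve the program. Since $K$ is convex, $P\subset K$. Nonnegativity is clear.

In both cases $\log Q=O(\log d)$. Hence the number $Q^{h+1}$ of seeds, the size $Q^d$ of a block alphabet and the length $d^h$ are all $L^{O(1)}$. The number of prefixes, the number $1/\eta$ and the alphabet size $2^{\tau r}$ are $\Lambda^{O(1)}$. The number of walks is $L^{O(1)}2^{O(r)}=\Lambda^{O(1)}$ in case (a). In case (b) it is $L^{O(r)}=\Lambda^{O(\log S/\log\log S)}$. The size of the program, and the time needed to list it, are polynomial in these quantities. ∎

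From now on a solution of the program is fixed. It need not come from a joint distribution of all symbols. Nevertheless, every argument of elementary probability that involves at most six symbols at a time is valid, and it may use the rules among these symbols. The expectation $E$ is extended by linearity to sums of functions of at most six symbols each.

A prefix $w$ will be compared with a constant word $\hat w$ of the same length. A hat on a symbol of Step 3 or Step 4 denotes its true value computed from $\hat w$. Put $\mu=2^{1-\tau}$, so that $\mu\le1/16$.

**Lemma 2:** Let $C$ be an event depending on the bit $w_i$ and at most two further symbols, and suppose that $C$ implies $w_i\ne\hat w_i$. Then the mean of $\Pr[C,\ z_s=\hat z_s]$ over all seeds $s$ is at most $\mu\Pr[C]$.

**Proof:** Put $y^0=w_i$. For $k=1,\dots,h$ let $y^k$ be the entry of depth $k$ that arises from the block containing $y^{k-1}$. Put $y^{h+1}=z_s$. Then $\Pr[C,\ y^0=\hat y^0]=0$, and

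$$\Pr[C,\ y^k=\hat y^k]\le\Pr[C,\ y^{k-1}=\hat y^{k-1}]+\Pr[C,\ y^{k-1}\ne\hat y^{k-1},\ y^k=\hat y^k].$$

Let $k\le h$ and fix $\sigma_1,\dots,\sigma_{k-1}$. The block symbol $Y$ containing $y^{k-1}$ is then fixed. By the rules, the last term is at most

$$\Pr\Big[C,\ Y\ne\hat Y,\ \sum_\nu(Y_\nu-\hat Y_\nu)\sigma_k^\nu=0\Big].$$

For all $\sigma_k$ this event refers to the same set of at most four symbols. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. So the mean over $\sigma_k$ is at most $(d/Q)\Pr[C]$.

For $k=h+1$ the last term is $\Pr[C,\ y^h\ne\hat y^h,\ \pi(\sigma_{h+1}(y^h-\hat y^h))=0]$. Its mean over $\sigma_{h+1}$ is at most $2^{-\tau}\Pr[C]$. Summation over $k$ gives the factor $hd/Q+2^{-\tau}\le\mu$. ∎

Write $w\approx\hat w$ for the event $Z_\omega(w)=\hat Z_\omega$, where $\omega$ is a walk of $r$ seeds. The same $\omega$ is used for all words. The probability of any event containing the sign $\approx$ is understood to be averaged over the random walk $\omega$.

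**Lemma 3:** For every prefix $w$, every constant word $\hat w$ of the same length and every position $i$ in $w$,

$$\Pr[w\approx\hat w,\ w_i\ne\hat w_i]\le\eta .$$

**Proof:** In case (b) the seeds of a walk are independent. For each walk $\omega'$ of fewer than $r$ seeds, apply Lemma 2 to $C=\{w_i\ne\hat w_i,\ Z_{\omega'}=\hat Z_{\omega'}\}$. This shows that each further seed multiplies the mean probability by at most $\mu$. The claim follows from $\mu^r\le\eta$.

In case (a), call a function *simple* if it is a sum of functions of one symbol each. By (4),

$$E[1_C\,\varphi^2]\ge0 \tag{5}$$

for every simple $\varphi$ and every event $C$ on at most two symbols.

Let $\chi$ be the indicator of $w_i\ne\hat w_i$, and let $e_s$ be the indicator of $z_s=\hat z_s$. Put $v^0_s=1$. For $k\ge1$ let $v^k_s$ be the mean of the indicators of $Z_\omega=\hat Z_\omega$, taken over the walks of $k$ seeds conditioned to end in $s$. These functions are simple. With a bar denoting the mean over $s$, put

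$$U_k=E\big[\chi\,\overline{(v^k_s)^2}\big].$$

Fix $k<r$, and write $v=v^k$ and $u=(W-J)v$. Then $(Wv)_s=\bar v+u_s$. Since $W$ is symmetric and stochastic, the rules of Step 4 give

$$E[\chi\,(v^{k+1}_s)^2]=E[\chi\,e_s\,(\bar v+u_s)^2].$$

(After the squares are expanded, each pair of corresponding terms involves at most six symbols.) By (5), the expressions $E[\chi e_s(\bar v-u_s)^2]$ and $E[\chi(1-e_s)u_s^2]$ are nonnegative. Therefore

$$E[\chi\,(v^{k+1}_s)^2]\le2E[\chi\,e_s\,\bar v^{\,2}]+2E[\chi\,u_s^2].$$

The function $\chi\bar v^{\,2}$ is a nonnegative combination of indicators of events to which Lemma 2 applies. Hence the mean over $s$ of the first term on the right is at most $2\mu E[\chi\bar v^{\,2}]$.

The quadratic forms

$$\overline{v_s^2}-\bar v^{\,2}\qquad\text{and}\qquad\tfrac1{16}\overline{v_s^2}-\overline{u_s^2}$$

in the $v_s$ are positive semidefinite. They are therefore sums of squares of simple functions, and (5) yields

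$$U_{k+1}\le2\big(\mu+\tfrac1{16}\big)U_k\le\tfrac14U_k .$$

Since $U_0\le1$, it follows that $U_r\le4^{-r}$. The probability to be estimated is $E[\chi\,\overline{v^r}]$. Condition (5) implies the Cauchy-Schwarz inequality, so the square of this probability is at most

$$E[\chi]\;E\big[\chi\,(\overline{v^r})^2\big]\le U_r\le\eta^2. \qquad ∎$$

The remaining argument is the same in both cases. For a dyadic interval $I$ given by a word of $i$ bits, let $t_j\approx I$ be the event that the prefix of length $i$ of $t_j$ stands in the relation $\approx$ to that word. By (3) this event is certain if $I$ is the whole range.

For a threshold $D\in\{0,\dots,2^B\}$ define a partition $\mathcal I(D)$ of $\{0,\dots,2^B-1\}$ as follows. Start with the whole range, and halve the interval containing both $D-1$ and $D$ as long as there is one. At most $B$ halvings occur, so there are at most $B+1\le L$ parts. Each part $I$ satisfies either $\max I<D$, written $I<D$, or $\min I\ge D$.

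**Lemma 4:** Let $C$ be an event on at most two symbols, which may depend on $\omega$. Then

$$\Pr[C]\ \le\sum_{I\in\mathcal I(D)}\Pr[C,\ t_j\approx I]\ \le\ \Pr[C]+2B\eta .$$

**Proof:** Let $I_0,I_1$ be the halves of $I$, and let $y$ be the bit of $t_j$ that distinguishes them. On the event $y=\nu$, the events $t_j\approx I$ and $t_j\approx I_\nu$ coincide by (3). Thus

$$\sum_{\nu=0}^1\Pr[C,\ t_j\approx I_\nu]=\Pr[C,\ t_j\approx I]+\sum_{\nu=0}^1\Pr[C,\ t_j\approx I_\nu,\ y\ne\nu].$$

By Lemma 3, each halving increases the sum by an amount between $0$ and $2\eta$. ∎

**Lemma 5:** If $f_a(\min I)>\max I'$, then

$$\Pr[a_j=a,\ t_{j-1}\approx I,\ t_j\approx I']\le2L\eta .$$

**Proof:** Call the event $C$. Let $w_1\cdots w_k$ be the record of the test belonging to $j$, $a$ and the lengths of the words $I,I'$. Let $\hat w_1\cdots\hat w_k$ be the true record for the inputs $I,I'$. Since (2) fails, $\hat w_k=0$, whereas $C$ implies $w_k=1$.

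Let $C_i$ be the event $w_1\cdots w_i\approx\hat w_1\cdots\hat w_i$. The event $C_0$ is certain, and (3) gives

$$\Pr[C,\ C_{i-1}]\le\Pr[C,\ C_i]+\Pr[C,\ C_{i-1},\ w_i\ne\hat w_i].$$

For $i=k$ the last term alone equals the left side. Consequently

$$\Pr[C]\le\sum_{i=1}^k\Pr[C,\ C_{i-1},\ w_i\ne\hat w_i].$$

If $w_i$ is an input bit, its term is at most $\eta$, by Lemma 3 for the prefix of $t_{j-1}$ or $t_j$ that occurs in $C$. If $w_i$ is a gate, then $w_i\ne\hat w_i$ forces one of its at most two arguments to differ from the corresponding bit of $\hat w$. These arguments lie in $w_1\cdots w_{i-1}$, so Lemma 3 for this prefix bounds the term by $2\eta$. ∎

The probability that $C$ occurs and $t_j<D$ can now be replaced by the quantity

$$\Psi_j(C,D)=\sum_{I\in\mathcal I(D),\ I<D}\Pr[C,\ t_j\approx I].$$

It is nonnegative and additive in $C$, and it satisfies $\Psi_j(C,0)=0$ and $\Psi_j(C,\infty)=\Pr[C]$.

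**Lemma 6:** If $D'\le f_a(D)$, then

$$\Psi_j(a_j=a,\ D')\le\Psi_{j-1}(a_j=a,\ D)+4L^3\eta .$$

**Proof:** By the first inequality of Lemma 4, the left side is at most

$$\sum_{I\in\mathcal I(D)}\ \ \sum_{I'\in\mathcal I(D'),\ I'<D'}\Pr[a_j=a,\ t_{j-1}\approx I,\ t_j\approx I'].$$

If $\min I\ge D$, then $f_a(\min I)\ge f_a(D)\ge D'>\max I'$. By Lemma 5, all such terms together contribute at most $2L^3\eta$.

If $I<D$, the second inequality of Lemma 4 bounds the inner sum by $\Pr[a_j=a,\ t_{j-1}\approx I]+2B\eta$. There are at most $L$ such intervals, and $2BL\le2L^3$. ∎

**Proof of Theorem 1:** Let $x\in K$ belong to the fixed solution. By the minimax theorem,

$$\min_{y\in P}\|x-y\|_1=\max_{c\in[-1,1]^A}\Big(\min_{y\in P}cy-cx\Big).$$

So fix $c\in[-1,1]^A$ and put $c^*=\min_{y\in P}cy$. In view of Lemma 1 it remains to show that $cx\ge c^*-\varepsilon$.

Give the additional loop the cost 0. With $M=\lceil2H/\varepsilon\rceil$, define the integer weights

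$$g_a=\lfloor M(c_a+1)\rfloor\in[0,2M],\qquad a\in A'.$$

Let $g^*$ be the least weight of a feasible route with exactly $H$ arcs of $A'$. Deleting the additional loops from such a route leaves a feasible route with at most $H$ arcs. Hence

$$M(c^*+H)-H\le g^*\le2MH. \tag{6}$$

Let $b_j(v,k)$ be the earliest arrival time at the node $v$ over all sequences of exactly $j$ consecutive arcs of $A'$ that start in $p$ and have weight at most $k$. Put $b_j(v,k)=\infty$ if no such sequence arrives by time $T$. These labels satisfy

$$b_j(v,k)\le f_a\big(b_{j-1}(u,k-g_a)\big)\qquad\text{for every arc }a\in A'\text{ from }u\text{ to }v. \tag{7}$$

These are the dual constraints of [10] and [16] for unrestricted parking, with the number of steps and the weight as additional indices. Furthermore:

- $b_0(p,k)=0$ for $k\ge0$;
- $b_j(v,k)=\infty$ for $k<0$;
- $b_H(q,k)=\infty$ for $k<g^*$.

Put

$$\Phi_j=\sum_{v\in N}\ \sum_{k=0}^{g^*-1}\Psi_j\big(n_j=v,\ b_j(v,k)\big).$$

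Then $\Phi_0=0$ and $\Phi_H=g^*$.

Split each term of $\Phi_j$ according to the value $a$ of $a_j$, and apply Lemma 6 to (7). With $u(a)$ denoting the initial node of $a$, this gives

$$\Phi_j\le\sum_{a\in A'}\ \sum_{k=0}^{g^*-1}\Psi_{j-1}\big(a_j=a,\ b_{j-1}(u(a),k-g_a)\big)+4(m+1)g^*L^3\eta .$$

For each $a$ there are at most $g_a$ terms with $k<g_a$, and each of them equals $\Pr[a_j=a]$. By additivity and nonnegativity of $\Psi_{j-1}$, all the other terms together are at most $\Phi_{j-1}$. Therefore

$$\Phi_j\le\Phi_{j-1}+\sum_{a\in A'}g_a\Pr[a_j=a]+4(m+1)g^*L^3\eta .$$

Summing over $j$ and using $g_a\le M(c_a+1)$, one obtains

$$g^*\le M(cx+H)+4H(m+1)g^*L^3\eta .$$

Together with (6) this yields

$$cx\ge c^*-\frac HM-8H^2(m+1)L^3\eta\ge c^*-\varepsilon. \qquad ∎$$

**Proof of Corollary 1:** Let $c^*=\min_Pcx$ and $c'_a=\min\{c_a,c^*\}$. Every route occurring in the definition of $P$ still has $c'$-cost at least $c^*$. For $x\in K$, condition (1) gives $cx\ge c'x\ge c^*-\varepsilon c^*$.

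Under the additional assumption one has $0\le c_a\le\max_Pcx$ for every arc, and the second assertion follows directly from (1). ∎

**Proof of Corollary 2:** By Frank/Tardos [9], the vector $(l,T)$ can be replaced in polynomial time by an integer vector whose entries have $O(m^3)$ bits, without changing the sign of its scalar product with any integer vector of $\ell_1$-norm at most $m+1$. This preserves nonnegativity and the set of feasible routes with at most $m$ arcs. Afterwards $S=O(m^3)$.

For a knapsack problem with nonnegative integer sizes $\alpha_i$, take a chain with a "take" arc and a parallel "leave" arc for each item.

For the constraint $\sum\alpha_ix_i\le\alpha_0$, first delete the items with $\alpha_i>\alpha_0$. Give the "take" arcs the times $\alpha_i$ and put $T=\alpha_0$. For a satisfiable constraint $\sum\alpha_ix_i\ge\alpha_0$, give these times to the "leave" arcs and put $T=\sum\alpha_i-\alpha_0$. In both cases the other arcs take no time.

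Projection onto the "take" arcs and Corollary 1 complete the proof. ∎

Unrestricted parking was used only to describe feasibility by nondecreasing functions $f_a$. If parking is forbidden, a network can impose an equation on the total travel time, and this is enough to exclude small formulations.

**Proof of Theorem 2:** Take Boolean variables $y_1,\dots,y_k$. Number the pairs $(X,i)$, where $X$ is a set of three indices and $i\in X$, by $\nu(X,i)=0,1,2,\dots$. Put $T=\sum3^{\nu(X,i)}$, the sum being over all pairs. The network is a chain of the following stages.

- For each $i$ there are two parallel arcs, one for each value of $y_i$, with travel time $y_i\sum_{X\ni i}3^{\nu(X,i)}$.
- For each $X$ there are eight parallel arcs, one for each $y'\in\{0,1\}^X$, with travel time $\sum_{i\in X}(1-y'_i)3^{\nu(X,i)}$.
- A last arc has travel time zero and is open only at time $T$.

Thus $m=\Theta(k^3)$ and $\log T=O(m)$. No carries occur when the times of a route are added in base 3. Without parking, a route is therefore feasible exactly if all its choices $y'$ agree with $y$. So the feasible routes correspond to the assignments $y\in\{0,1\}^k$.

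For an instance $\varphi$ of MAX 3-SAT, let $\varphi(y)$ be the fraction of clauses satisfied by $y$. Allot each clause to one triple $X$ containing its variables. Give the arc $(X,y')$ as cost the number of clauses allotted to $X$ and satisfied by $y'$, divided by the total number of clauses. All other arcs have cost zero. The costs lie in $[0,1]$, and the route of $y$ has cost $\varphi(y)$.

By (1), maximization over $K$ overestimates $\max\varphi$ by at most $1/20$. Since $\max\varphi\ge1/2$, the set $K$ is a relaxation of MAX 3-SAT, independent of the instance, with ratio at most $11/10$. By [18], linear relaxations with a fixed ratio below $8/7$ have size $2^{k^{\Omega(1)}}$.

For the semidefinite case consider the matrix with entries $19/20-\varphi(y)$, where $\varphi$ ranges over the instances with $\max\varphi\le9/10$. By [20] (Theorem 1.5 and Proposition 1.13 of the full version), its positive semidefinite rank is $k^{\Omega(\log k/\log\log k)}$. It is the slack matrix of the vertices of $P$ against inequalities that are valid for $K$. By [6], Theorem 3.3, this rank is a lower bound on the matrix order of any semidefinite lift of $K$, and the assertion follows. ∎

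Stronger semidefinite lower bounds for constraint satisfaction have recently been given in [17]. The bound above already suffices to separate the two parking regimes of [10].

The exponents in Theorem 1 are large, and no claim of practical efficiency is made. The semidefinite conditions (4) enter only in Lemma 3, where they allow independent seeds to be replaced by a walk on an expander. Whether a *linear* formulation of fully polynomial size exists, even for the knapsack problem, is not decided here.
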